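# The Exact Memory-Rate Trade-off of Secure Combinatorial Multi-access Coded Caching under Uncoded Placement for $N\ge K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial multi-access network, a server with $N$ files serves $K=\binom Cr$ users, one for each set of $r$ out of $C$ caches. Chinnapadamala and Rajan (arXiv:2301.07317) gave Linear Function Retrieval (LFR) schemes for this network that hide the library from an eavesdropper. They showed that their Improved Secure LFR (S-LFR) scheme is within a factor 2 of the optimal uncoded-placement rate at one memory point. For $2\le r<C$, we prove three results.

a) For $N\ge K$, uncoded placement and keys independent of the files, that scheme, completed by its zero-rate point, is exactly optimal at every memory size.

b) For $N\ge K\binom{C+1}{r+1}$, its first segment remains exactly optimal among all linear placements, with arbitrary delivery.

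c) With uncoded data and $N\to\infty$, demand privacy against arbitrary coalitions that know the library multiplies the least key memory by exactly $r$. At corner point $t$, the matching scheme uses $\binom{t+r-1}{r-1}$ times less key memory than their Secure, Private LFR (SP-LFR) scheme.

## I. INTRODUCTION

Coded caching, introduced by Maddah-Ali and Niesen [2], fills caches before the demands are known so that one transmission can later serve several users. Sengupta et al. [6] asked in addition that the transmission reveal nothing about the library. This forces part of each cache to hold keys. Bahrami et al. [7] studied the resulting trade-off under uncoded placement, and Yan and Tuninetti [8], [9] added demand privacy and LFR. In all these works, each user has its own cache.

In a multi-access network, each user reads several shared caches. The combinatorial topology is due to Muralidhar et al. [3]. Without security, Brunero and Elia [4] proved the scheme of [3] optimal under uncoded placement, and Namboodiri and Rajan [5] improved it by coded placement. For the cyclic topology, secure delivery is treated in [10] and demand privacy in [11], [12]. The more recent works [13], [14] impose a different constraint, namely that a user learn nothing about files it did not request.

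The closest work is that of Chinnapadamala and Rajan [1], who introduced secure and private LFR on the combinatorial topology. They show that security with distinct demands needs $M\ge K/C$. They also prove a gap of at most 2 at $M=K/C$ for $N\ge2K$, and, with privacy, at $M=rK/C$ for $N\ge2Kr$.

To our knowledge, no matching lower bound on the keys was known once the caches also hold data. For $r=1$ such a bound is immediate, since a user needs a key as long as the part of its file that it lacks. For $r\ge2$ the users share their keys, and the scheme of [1] stores each key with redundancy $(t+r)/r$. One might hope to reduce this by coding across keys or by changing the delivery. We show that, with uncoded data and $N\ge K$, neither helps.

The next two subsections recall the scheme and the entropy inequalities that we use.

### A. The Improved S-LFR Scheme [1]

Fix $t\in[0:C-r+1]$. Split each file $W_n$ into equal subfiles $W_{n,\mathcal T}$ indexed by the $t$-subsets $\mathcal T$ of $[C]$. Store $W_{n,\mathcal T}$ in every cache of $\mathcal T$.

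For each $(t+r)$-subset $S$, draw a uniform key $V_S$ of subfile size. Encode it with a linear $(t+r,r)$ MDS code and give one coded piece to each cache of $S$.

Let $B_g$ be the linear combination of files requested by the user attached to the $r$-set $g$. The server sends the demands together with
$$V_S+\sum_{g\subseteq S,\ |g|=r}B_{g,S\setminus g}\qquad\text{for all }S.$$
A user $g\subseteq S$ can rebuild $V_S$ and knows every term of the sum except its own. The data memory is $Nt/C$. The key memory, rate and total memory are
$$\kappa_t=\frac{\binom{C-1}{t+r-1}}{r\binom Ct},\qquad R_t=\frac{\binom C{t+r}}{\binom Ct},\qquad M_t=\frac{Nt}C+\kappa_t. \tag{1}$$
At $t=C-r+1$, no key or transmission is needed. This point replaces the endpoint $(N,0)$ listed in [1].

The SP-LFR scheme of [1] has the same data memory and rate. It applies Shamir's secret sharing separately to every key of every user, and its key memory is
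$$\frac{\binom{C-r}t\binom{C-1}{r-1}}{\binom Ct}=\binom{t+r-1}{r-1}\,r\kappa_t. \tag{2}$$

### B. Two Entropy Inequalities

**Lemma 1** (Han [15]). *For random variables $(Y_c)_{c\in D}$ with $|D|=s\ge2$, and any random variable $Q$,*
$$\sum_{b\in D}H(Y_{D\setminus b}\mid Q)\ge(s-1)H(Y_D\mid Q).$$

The second inequality is also standard.

**Lemma 2.** *Suppose the files are mutually independent given $Q$. For a random variable $Y$, let $J(m)$ be the average of $I(W_T;Y\mid Q)$ over the $m$-subsets $T$ of $[N]$. Then $J$ is convex. For $m\le m'\le K<N$,*
$$J(m')-J(m)\le(m'-m)\frac{H(Y)}{N-K}.$$

*Proof:* The increment $J(m+1)-J(m)$ is the average of $I(W_n;Y,W_T\mid Q)$ over $|T|=m$ and $n\notin T$. It is therefore nonnegative and nondecreasing in $m$. The last $N-K$ increments sum to at most $J(N)\le H(Y)$. ∎

### C. Our Contribution

Throughout, $2\le r<C$.

- For uncoded data and $N\ge K$, we give a tight lower bound on the key memory (Proposition 1). It holds at any rate, even when the keys depend on the files.
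- For $N\ge K$, uncoded data and keys independent of the files, we obtain the exact region of data memory, key memory and rate (Theorem 1).
- We give an SP-LFR scheme with key memory $r\kappa_t$. For uncoded data and privacy against coalitions that know the library, this value is optimal as $N\to\infty$ (Theorem 2).
- For $N\ge K\binom{C+1}{r+1}$, we show that no linear placement improves the segment from $t=0$ to $t=1$ (Theorem 3).

The converses use only single-file demands, while the schemes serve all linear demands.

Several ingredients come from earlier work. Alternating Han's inequality with decoding is the method of multilevel diversity coding [16]. Our new step is to apply it to the keys, conditioned on the broadcast and on cached data that grows along the chain. The rate bound for independent keys is that of [4], and we derive it by the sequential argument of [17]. Our scheme combines key superposition [8] with the splitting of privacy keys among caches [1], [11], [12].

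### D. Paper Organisation

Section II gives the model. Section III gives an example and the bound on key memory. Section IV describes the private scheme, and Section V proves the remaining bounds for uncoded data. Section VI states the main results, and Section VII concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$, $x^+=\max(x,0)$ and $Y_D=(Y_c)_{c\in D}$. The family of $s$-subsets of $[C]$ is $\Omega_s$. We put
$$k_s=\binom sr,\qquad n_s=k_s-k_{s-1}=\binom{s-1}{r-1}.$$
Entropies and dimensions are divided by the file size $F$.

## II. PROBLEM SETTING

The library $W=(W_1,\dots,W_N)$ consists of independent files, each uniform on $\mathbb F_2^F$. User $g\in\Omega_r$ reads the caches in $g$. The server holds private randomness $P$ independent of $W$.

*Placement Phase:* Cache $c$ stores a function $Z_c$ of $(W,P)$, of at most $MF$ bits. We consider the following classes.

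- **Uncoded data.** Here $Z_c=(\sigma_c,U_c)$. The data part $\sigma_c$ is a fixed set of at most $M^DF$ library bits. The key part $U_c$ is any function of $(W,P)$ of at most $M^KF$ bits, and $M=M^D+M^K$.
- **Uncoded data with independent keys.** In addition, each $U_c$ is a function of $P$ alone. The keys may be coded and correlated in any way. This is what we call uncoded placement for the secure problem.
- **Linear placement.** Each $Z_c$ is a fixed $\mathbb F_2$-linear function of $W$ and of a uniform binary vector contained in $P$. Different files and keys may be mixed freely.

*Delivery Phase:* User $g$ requests $B_g=\sum_nd_{g,n}W_n$, where $\mathbf d_g\in\mathbb F_2^N$. For the demand tuple $\mathbf d$, the server broadcasts an arbitrary function $X_{\mathbf d}$ of $(W,P)$, of at most $RF$ bits. The requirements are as follows.

- *Correctness:* User $g$ recovers $B_g$ from $(X_{\mathbf d},Z_g,\mathbf d_g)$.
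- *Security:* $I(W;X_{\mathbf d})=0$ for every $\mathbf d$, as in the proof of [1, Proposition 1].
- *Coalition privacy* (only where stated): For every $A\subseteq[C]$, the law of $(W,Z_A,X_{\mathbf d})$ depends on $\mathbf d$ only through $(\mathbf d_g)_{g\subseteq A}$.

Coalition privacy is a multi-access form of the condition in [9]. Taking $A=g$ shows that it implies the privacy condition of [1]. Parameters are *achievable* in a class if they are a limit of parameters of schemes in that class. Overheads that do not grow with $F$ therefore vanish.

For uncoded data, let $\alpha_t$ be the fraction of library bits stored in exactly $t$ data parts. Let $u_s$ be the average of $H(W_n\mid\sigma_D)$ over $n\in[N]$ and $D\in\Omega_s$. Counting gives
$$M^D\ge\sum_{t=0}^C\alpha_t\frac{Nt}C,\qquad u_s=\sum_{t=0}^C\alpha_t\frac{\binom{C-s}t}{\binom Ct}. \tag{3}$$
The identity $\sum_j\binom ja\binom{n-j}b=\binom{n+1}{a+b+1}$ then gives
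$$\frac1r\sum_{s=r}^C\binom{s-2}{r-2}u_s=\sum_t\alpha_t\kappa_t,\qquad\sum_{s=r}^Cn_su_s=\sum_t\alpha_tR_t, \tag{4}$$
where $\kappa_t=R_t=0$ for $t>C-r$.

A *distinct demand* assigns $K$ different files to the $K$ users. We write $B[D]=(B_g)_{g\subseteq D}$. Entropies are always computed for a fixed demand, with $X=X_{\mathbf d}$, and averaged afterwards.

## III. MOTIVATING EXAMPLE AND CONDITION ON KEY MEMORY FOR SECURITY

**Example 1.** Let $C=4$, $r=2$ and $N=6$, and let cache $c$ hold the $c$-th quarter of every file. The scheme of [1] uses key memory $\kappa_1=3/8$. Counting the key that two, three or four caches must hold gives only the lower bounds $1/4$, $1/3$ and $1/4$.

Fix a distinct demand. Let $e_2$ be the average of $H(U_g\mid X,\sigma_g,B_g)$ over the users. This is the uncertainty left in a user's keys after its own file is revealed. Each user lacks half of its file, and $X$ alone says nothing about that half. Hence
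$$2M^K\ge\tfrac12+e_2.$$

Now take three caches $D$ and condition on $(X,\sigma_D)$. Each of the three users inside $D$ still lacks a quarter of a file, so the three key parts have conditional entropy at least $3/4$. On average, two of them have conditional entropy at most $1/4+e_2$. Lemma 1 gives $3(1/4+e_2)\ge2\cdot3/4$. Thus $e_2\ge1/4$, and $M^K\ge3/8$.

The general bound repeats this step for sets of every size.

**Proposition 1.** *If $N\ge K$, every secure scheme with uncoded data satisfies*
$$M^K\ge\sum_t\alpha_t\kappa_t.$$

*Proof:* Fix a distinct demand and define
$$E(D)=H(U_D\mid X,\sigma_D,B[D]).$$
Let $|D|=s\ge r$. By correctness, $B[D]$ is a function of $(X,\sigma_D,U_D)$. By security, $X$ is independent of $(B[D],\sigma_D)$. Therefore
$$H(U_D\mid X,\sigma_D)=H(B[D]\mid\sigma_D)+E(D). \tag{5}$$
For $b\in D$, the chain rule and the removal of conditioning give
$$\begin{aligned}H(U_{D\setminus b}\mid X,\sigma_D)&\le H(B[D\setminus b]\mid\sigma_D)+H(U_{D\setminus b}\mid X,\sigma_D,B[D\setminus b])\\&\le H(B[D\setminus b]\mid\sigma_D)+E(D\setminus b).\end{aligned} \tag{6}$$
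The first term of (6) keeps the data of all of $D$ in the conditioning, including that of the removed cache $b$.

Apply Lemma 1 to $(U_c)_{c\in D}$ with $Q=(X,\sigma_D)$, and substitute (5) and (6). Then average over $D\in\Omega_s$ and over all distinct demands. Write $e_s$ for the average of $E(D)$.

The files are independent given $\sigma_D$. Hence the first terms on the right of (5) and (6) average to $k_su_s$ and $k_{s-1}u_s$, respectively. We obtain
$$s\,(e_{s-1}+k_{s-1}u_s)\ge(s-1)(e_s+k_su_s).$$
Since $k_s/s=\frac1r\binom{s-1}{r-1}$, dividing by $s(s-1)$ gives
$$\frac{e_{s-1}}{s-1}-\frac{e_s}s\ge\frac1r\binom{s-2}{r-2}u_s. \tag{7}$$
Sum (7) over $s\in[r:C]$, and use $e_{r-1}\le(r-1)M^K$, $e_C\ge0$ and (4). ∎

## IV. IMPROVED SP-LFR SCHEME

The server secret-shares the short coefficient vectors that define the privacy keys. Each cache then adds together all of its shares that belong to the same transmission.

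Fix $t\in[0:C-r]$ and split the files as in Section I-A. Regard subfiles as vectors over $\mathbb F_4=\{0,1,\omega,\omega^2\}$. For $\mathbf v\in\mathbb F_4^N$, write $\mathbf v\cdot W_{\mathcal T}=\sum_nv_nW_{n,\mathcal T}$.

For each user $g$, fix nonzero scalars $(\lambda_{g,c})_{c\in g}$ with sum 1. We may take $(1,\dots,1)$ for odd $r$ and $(\omega,\omega^2,1,\dots,1)$ for even $r$.

*Placement Phase:* The server draws, independently and uniformly, a key $V_S$ of subfile size for each $S\in\Omega_{t+r}$, and a vector $\mathbf p_{g,c}\in\mathbb F_4^N$ for each $g\in\Omega_r$ and $c\in g$. Cache $c$ stores the subfiles with $c\in\mathcal T$, the vectors $\mathbf p_{g,c}$ with $g\ni c$, and
$$U_{c,S}=V_S+\sum_{g:\ c\in g\subseteq S}\mathbf p_{g,c}\cdot W_{S\setminus g}\qquad\text{for every }S\ni c. \tag{8}$$

*Cache Memory:* The data memory is $Nt/C$. There are $\binom{C-1}{t+r-1}$ symbols in (8), each of subfile size, and the length of the vectors does not grow with $F$. The key memory is thus $r\kappa_t$.

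*Delivery Phase:* For all $g\in\Omega_r$ and $S\in\Omega_{t+r}$, the server sends
$$\mathbf q_g=\mathbf d_g+\sum_{c\in g}\lambda_{g,c}\mathbf p_{g,c},\qquad Y_S=V_S+\sum_{g\subseteq S}\mathbf q_g\cdot W_{S\setminus g}.$$
The rate is $R_t$.

*Correctness:* User $h$ lacks only the subfiles indexed by $S\setminus h$ with $S\supseteq h$. For each such $S$, it computes
$$Y_S+\sum_{c\in h}\lambda_{h,c}U_{c,S}=\sum_{g\subseteq S}\Big(\mathbf q_g+\sum_{c\in g\cap h}\lambda_{h,c}\mathbf p_{g,c}\Big)\cdot W_{S\setminus g}.$$
The term $g=h$ equals $\mathbf d_h\cdot W_{S\setminus h}$, which is the required subfile. For $g\ne h$, the user knows the coefficient vector. It also holds the subfiles indexed by $S\setminus g$, because this set meets $h$. It can therefore remove all the other terms.

*Privacy:* Fix $A\subseteq[C]$. Let $\Theta$ consist of $W$, all the keys $V_S$, and the vectors $\mathbf p_{g,c}$ with $c\in A$. Then $(W,Z_A,X_{\mathbf d})$ is a function of $(\Theta,(\mathbf q_g)_g)$, and neither this function nor the law of $\Theta$ depends on $\mathbf d$.

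Given $\Theta$, each $\mathbf q_g$ with $g\subseteq A$ is determined by $\mathbf d_g$. The other $\mathbf q_g$ are independent and uniform, since each contains its own vector $\mathbf p_{g,c}$ with $c\notin A$. Coalition privacy follows.

*Security:* The $\mathbf q_g$ are jointly independent of $W$. Given $W$ and all the $\mathbf q_g$, the $Y_S$ are independent and uniform.

**Remark 1.** The key memory is smaller than (2) by the factor $\binom{t+r-1}{r-1}$. It equals that of the basic S-LFR scheme in [1, Theorem 3], which provides no privacy.

## V. CONDITIONS ON THE RATE AND ON KEY MEMORY FOR PRIVACY

Order the caches, and let $D_s$ be the set of the first $s$. For any placement and demand, correctness gives
$$\begin{aligned}H(X\mid Z_{D_{s-1}},B[D_{s-1}])&\ge H(X\mid Z_{D_s},B[D_{s-1}])\\&=H(B[D_s]\mid Z_{D_s},B[D_{s-1}])+H(X\mid Z_{D_s},B[D_s]).\end{aligned}$$
Summing over $s$ yields
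$$R\ge\sum_{s=r}^CH(B[D_s]\mid Z_{D_s},B[D_{s-1}]). \tag{9}$$
For $N>K$, put $\delta=CK/(N-K)$.

**Proposition 2.** *Consider a scheme with uncoded data. If the keys are independent and $N\ge K$, then $R\ge\sum_t\alpha_tR_t$. For arbitrary key parts and $N>K$,*
$$R+\delta M^K\ge\sum_t\alpha_tR_t.$$

*Proof:* Average (9) over all orders and all distinct demands. The $s$-th term becomes $n_su_s$ minus the average of
$$I(B[D_s];U_{D_s}\mid\sigma_{D_s},B[D_{s-1}]).$$
This information is zero for independent keys. In general, Lemma 2 with $Y=U_{D_s}$ and $Q=\sigma_{D_s}$ bounds its average by $n_sCM^K/(N-K)$. Now use $\sum_sn_s=K$ and (4). ∎

**Proposition 3.** *If $N>K$, every secure and coalition-private scheme with uncoded data satisfies*
$$(1+\delta)M^K\ge r\sum_t\alpha_t\kappa_t.$$

*Proof:* Fix an order. Let $c$ be its first cache, and put $A_s=D_s\setminus c$. Let the users containing $c$ request distinct files, and let all other users request $W_1$. Let $T_s$ index the files requested by the users $g$ with $c\in g\subseteq D_s$. Then $|T_s|=n_s$ and $|T_s\setminus T_{s-1}|=\binom{s-2}{r-2}$.

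Put $h_s=H(U_c\mid X,U_{A_s},\sigma_{D_s},W_{T_s})$. Since $W_{T_s}$ is a function of $(X,U_{D_s},\sigma_{D_s})$,
$$\begin{aligned}h_{s-1}&\ge H(U_c\mid X,U_{A_s},\sigma_{D_s},W_{T_{s-1}})\\&=h_s+H(W_{T_s}\mid X,U_{A_s},\sigma_{D_s},W_{T_{s-1}}).\end{aligned}$$
As $h_{r-1}\le M^K$ and $h_C\ge0$, we get
$$M^K\ge\sum_{s=r}^CH(W_{T_s}\mid X,U_{A_s},\sigma_{D_s},W_{T_{s-1}}). \tag{10}$$

Every variable in (10) is a function of $(W,Z_{[C]\setminus c},X)$. Coalition privacy with $A=[C]\setminus c$ therefore lets us replace $X$ by $X^0$, the broadcast sent when all users request $W_1$. The variable $X^0$ does not depend on the sets $T_s$.

By security, the files are independent given $Q=(X^0,\sigma_{D_s})$, and the $s$-th term of (10) equals
$$H(W_{T_s\setminus T_{s-1}}\mid\sigma_{D_s})-I(W_{T_s};U_{A_s}\mid Q,W_{T_{s-1}}).$$
Average over the files assigned to the users containing $c$, apply Lemma 2 with $Y=U_{A_s}$, and average over the order. This gives
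$$M^K\ge\sum_{s=r}^C\binom{s-2}{r-2}\Big(u_s-\frac{CM^K}{N-K}\Big).$$
The claim follows from (4) and $\sum_s\binom{s-2}{r-2}=n_C\le K$. ∎

## VI. MAIN RESULTS

All three theorems assume $2\le r<C$ and use the quantities in (1).

**Theorem 1.** *Let $N\ge K$, and consider secure schemes with uncoded data and independent keys. A triple $(M^D,M^K,R)$ is achievable if and only if it is coordinatewise at least a convex combination of the points*
$$\Big(\frac{Nt}C,\ \kappa_t,\ R_t\Big),\qquad t\in[0:C-r+1].$$
*For total memory $M\in[M_0,M_{C-r+1}]$, the optimal rate in this class is the linear interpolation of the points $(M_t,R_t)$. No scheme in the class has $M<M_0=K/C$.*

*Proof:* Section I-A and memory sharing give achievability. For the converse, (3) and Propositions 1 and 2 bound the three coordinates with the same weights $\alpha_t$. Any weight on $t>C-r+1$ can be moved to $t=C-r+1$ without increasing a coordinate.

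It remains to check that the polygon through the points $(M_t,R_t)$ is convex. The ratio $\binom{C-s}t/\binom Ct=\binom{C-t}s/\binom Cs$ is convex and nonincreasing in $t$. By (3) and (4), so are $\kappa_t$ and $R_t$. Hence $R_t-R_{t+1}$ is nonnegative and nonincreasing. Also, $M_{t+1}-M_t$ is nondecreasing, and $M_1-M_0=(N-K)/C+\kappa_1>0$. The slopes of the polygon are therefore nonpositive and nondecreasing. ∎

**Theorem 2.** *Let $N>K$ and $\delta=CK/(N-K)$. Consider secure, coalition-private schemes with uncoded data and arbitrary key parts.*

1. *Every convex combination of the points $(Nt/C,\ r\kappa_t,\ R_t)$, $t\in[0:C-r+1]$, is achievable.*
2. *If $(M^D,M^K,R)$ is achievable, then $(M^D,\ (1+\delta)M^K,\ R+\delta M^K)$ is coordinatewise at least such a combination.*
3. *At data memory $Nt/C$, the least key memory over all rates lies between $r\kappa_t/(1+\delta)$ and $r\kappa_t$. Without the privacy requirement, it equals $\kappa_t$.*

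*Proof:* Part 1 follows from Section IV, the zero-rate point and memory sharing. Part 2 follows from (3) and Propositions 2 and 3.

For part 3, (3) gives $\sum_jj\alpha_j\le t$. Since $\kappa_j$ is convex and nonincreasing, $\sum_j\alpha_j\kappa_j\ge\kappa_t$. Propositions 3 and 1 give the two lower bounds. The schemes of Sections IV and I-A give the upper bounds. ∎

Thus, for fixed $C$, $r$ and $t\le C-r$, the ratio of the two least key memories tends to $r$ as $N\to\infty$.

**Theorem 3.** *Let $N\ge K\binom{C+1}{r+1}$. Every secure scheme with linear placement and arbitrary delivery satisfies*
$$R\ge K-\frac{r\binom{C+1}{r+1}}{N-K+\frac1r\binom{C-1}r}\Big(M-\frac KC\Big). \tag{11}$$
*The Improved S-LFR scheme attains equality for all $M\in[M_0,M_1]$.*

*Proof:* See the Appendix.

**Remark 2.** Optimality among linear placements ends at $M_1$. For $2\le t\le C-r+1$, the scheme of [5, Theorem 1] has a linear placement of size strictly less than $Nt/C$. From it, every user recovers all the subfiles that it would hold under the uncoded placement. Adding the keys of Section I-A gives a secure scheme of rate $R_t$ with memory less than $M_t$.

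**Example 2.** For $C=5$, $r=3$, $t=2$ and $N=10$, the rate is $1/10$. The Improved S-LFR scheme uses $M=121/30$, which is the exact minimum in the class of Theorem 1. With privacy, Section IV reduces the memory of [1] from $46/10$ to $41/10$.

**Example 3.** For $C=15$ and $r=3$, the key memories at data memory $Nt/C$ are as follows, rounded to two decimals.

| $t$ | Rate | Optimum with security ($N\ge K$) | Optimum with security and coalition privacy ($N\to\infty$) | SP-LFR scheme of [1] |
|---|---|---|---|---|
| 0 | 455 | 30.33 | 91 | 91 |
| 1 | 91 | 8.09 | 24.27 | 72.8 |
| 2 | 28.6 | 3.18 | 9.53 | 57.2 |
| 5 | 2.14 | 0.38 | 1.14 | 24 |

## VII. CONCLUSION

For $N\ge K$, uncoded data and independent keys, the Improved S-LFR scheme of [1], with its zero-rate point, gives the exact secure trade-off. For $N\ge K\binom{C+1}{r+1}$, its first segment is also optimal among linear placements. The key memory of the SP-LFR scheme of [1] can be divided by $\binom{t+r-1}{r-1}$. With uncoded data and coalition privacy, no larger factor is possible as $N\to\infty$.

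We have not settled the case $N<K$ or the trade-off for unrestricted placement. Under the weaker, non-colluding privacy condition of [1], our results only place the least key memory at data memory $Nt/C$ between $\kappa_t$ and $r\kappa_t$.

## APPENDIX: PROOF OF THEOREM 3

Identify each linear function of the library and the uniform key vector with the space of linear forms that it determines. Entropy is then dimension, $Z_D=\sum_{c\in D}Z_c$, and $I(Z_D;W_n)=\dim(Z_D\cap W_n)$. The broadcast $X$ need not be linear.

We average over all distinct demands and all cache sets of the stated size. Let $W^\circ$ denote the $N-K$ files that are not requested.

For $s\in[r:C]$, let $J_s(m)$ be the average of $I(Z_D;W_T)$ over $|D|=s$ and $|T|=m$. Define
$$\xi_s=\frac{J_s(1)}s,\qquad y_s=\frac{J_s(k_s)-J_s(k_{s-1})}{s\,n_s}.$$
By Lemma 2, $J_s$ is convex, and $J_s(0)=0$. Hence $\xi_s\le y_s$. Also, $\xi_r=y_r$.

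**1) The rate.** Averaging (9) gives
$$R\ge K-\sum_{s=r}^Cs\,n_sy_s. \tag{12}$$

**2) The unrequested files.** Let $G_s$ and $G'_s$ be the averages of $H(Z_D\mid X)$ and $H(Z_D\mid X,W^\circ)$ over $|D|=s$. Clearly $G_r\le rM$. Correctness and security give $G'_C\ge K$. They also give
$$I(Z_D;W^\circ\mid X)=I(Z_D,X;W^\circ)\ge I(Z_D,B[D];W^\circ)=I(Z_D;W^\circ\mid B[D]).$$
The last quantity averages to $J_s(k_s+N-K)-J_s(k_s)$. By convexity,
$$\frac{G_s}s-\frac{G'_s}s\ge(N-K)y_s. \tag{13}$$

**3) Information that survives the loss of one cache.** Let $|D|=s\ge r+1$. Suppose that $Q$ is a function of $(Y,Z_{D\setminus b})$ for every $b\in D$. Then
$$H(Z_{D\setminus b}\mid Y)=H(Q\mid Y)+H(Z_{D\setminus b}\mid Y,Q),$$
and the same identity holds for $Z_D$. Lemma 1, conditioned on $(Y,Q)$, gives
$$\sum_{b\in D}H(Z_{D\setminus b}\mid Y)-(s-1)H(Z_D\mid Y)\ge H(Q\mid Y). \tag{14}$$

For each user $g\subseteq D$ and each unrequested file $W_n$, define the subspaces
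$$Q_g=B_g\cap\bigcap_{b\in g}Z_{D\setminus b},\qquad Q^\circ_n=W_n\cap\bigcap_{b\in D}Z_{D\setminus b}.$$
Each is a function of $(X,Z_{D\setminus b})$ for every $b\in D$. This is immediate for $Q_n^\circ$, and for $Q_g$ when $b\in g$. When $b\notin g$, we have $g\subseteq D\setminus b$, so all of $B_g$ can be decoded.

The intersection of $j$ subspaces of a space $V$ has dimension at least the sum of their dimensions minus $(j-1)\dim V$. Apply this inside $Z_D\cap B_g$ and inside $Z_D\cap W_n$. On average,
$$\dim Q_g\ge r(s-1)\xi_{s-1}-(r-1)s\,\xi_s,\qquad\dim Q^\circ_n\ge s(s-1)(\xi_{s-1}-\xi_s)^+.$$
These subspaces lie in different files, so their dimensions add. By security, they are jointly independent of $X$, and the $Q_g$ are jointly independent of $(X,W^\circ)$.

Put
$$\beta_s=n_s\xi_{s-1}-\frac{(r-1)k_s}{s-1}\,\xi_s.$$
Use (14) first with $Y=X$ and all of these subspaces. Use it again with $Y=(X,W^\circ)$ and only the $Q_g$. Averaging and dividing by $s(s-1)$ gives
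$$\frac{G_{s-1}}{s-1}-\frac{G_s}s\ge\beta_s+(N-K)(\xi_{s-1}-\xi_s)^+, \tag{15}$$
$$\frac{G'_{s-1}}{s-1}-\frac{G'_s}s\ge\beta_s. \tag{16}$$

**4) The memory.** Fix $j\in[r:C]$. Add (15) for $r<s\le j$, (13) for $s=j$, and (16) for $j<s\le C$. Use $G_r\le rM$, $G'_C\ge K$ and $\sum_{r<s\le j}(\xi_{s-1}-\xi_s)^+\ge(\xi_r-\xi_j)^+$. Choosing the best $j$ gives
$$M-\frac KC\ge(N-K)\mu+\sum_{s=r+1}^C\beta_s,\qquad\mu=\max_{j\in[r:C]}\big\{y_j+(\xi_r-\xi_j)^+\big\}. \tag{17}$$

**5) Combining the bounds.** Let $\epsilon_j=\mu-y_j\ge0$ and $\epsilon=\sum_{j=r}^C\epsilon_j$. We claim that
$$\mu-\epsilon\le\xi_j\le\mu\qquad\text{for all }j\in[r:C].$$
The upper bound follows from $\xi_j\le y_j$. For the lower bound, $\mu-\xi_r=\epsilon_r$. For $j>r$, the definition of $\mu$ gives $\xi_r-\xi_j\le\epsilon_j$, so $\mu-\xi_j\le\epsilon_r+\epsilon_j\le\epsilon$.

It follows that
$$\beta_s\ge\Big(n_s-\frac{(r-1)k_s}{s-1}\Big)\mu-n_s\epsilon=\frac1r\binom{s-2}{r-1}\mu-n_s\epsilon.$$
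Put
$$L=N-K+\frac1r\binom{C-1}r,\qquad\Lambda=\sum_{s=r}^Cs\,n_s=r\binom{C+1}{r+1}.$$
Since $\sum_{s>r}n_s=K-1$ and $s\,n_s\ge r$, the bounds (17) and (12) become
$$M-\frac KC\ge L\mu-(K-1)\epsilon,\qquad R\ge K-\Lambda\mu+r\epsilon.$$
Hence
$$R+\frac\Lambda L\Big(M-\frac KC\Big)\ge K+\epsilon\Big(r-\frac{(K-1)\Lambda}L\Big).$$
Because $\binom{C+1}{r+1}\ge K$, the assumption on $N$ gives $L\ge(K-1)\binom{C+1}{r+1}$. The last term is therefore nonnegative, which proves (11).

Finally, $L=C(M_1-M_0)$ and $\Lambda=C(R_0-R_1)$. The line in (11) thus passes through $(M_0,R_0)$ and $(M_1,R_1)$, and memory sharing between these two linear placements attains it. ∎
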